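# The exact worst-case price of omitting materials in a stress-constrained truss with a load tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** If the load on a stress-constrained truss is known exactly, two materials are enough for a cheapest design, and Young's moduli are irrelevant. We show that both statements fail under every positive relative tolerance on the load components, and we determine by how much. For any finite list of materials and any sublist, the worst-case ratio of the two optimal costs is the value of a small linear program that does not depend on the tolerance. For materials that differ only in Young's modulus, by at most a factor $\kappa$, we also find the exact worst-case loss from using the best $K$ of them. It is $\kappa$ for $K=1$ and $1+(\ln\kappa+o(1))/(2K)$ as $K\to\infty$. The worst cases are approached by planar trusses with growing numbers of bars and loaded nodes.

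**Key words** topology optimization, material selection, load uncertainty, linear programming

## 1 Introduction

Under one load condition, the least-cost truss with stress constraints can be found by linear programming (Dorn *et al.* 1964; Achtziger 1996). Stolpe and Svanberg (2004) proved that this remains true when a material must be chosen for each bar. When prices per volume and stress limits depend only on the material, they showed that one material for tension and one for compression suffice, whatever the Young's moduli. They also gave a three-bar truss with two load conditions in which two materials, identical except for their moduli 7 and 5, cost 4.6 together and 5.0 separately.

Later work has supplied algorithms for selecting among several materials, e.g. Zhang *et al.* (2018) and Barjhoux *et al.* (2022). For uncertain loads, Kanno and Guo (2010) treated elastic stress constraints by integer programming, and Mohr *et al.* (2011) obtained a linear program for plastic design under a box of loads. We are not aware of a published determination of how much can be lost by leaving given materials out.

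Here we determine this loss for every finite list of materials. The worst case is already approached with one load whose components are known only up to an arbitrarily small relative tolerance. For the moduli 7 and 5, the worst ratio is exactly $7/5$, compared with $25/23$ in the three-bar example. The two materials that are optimal for an exact load can lose an arbitrarily large factor to a list with a suitable third material. Our examples need more loaded nodes as the tolerance or the permitted error decreases, and we claim no sharpness for a bounded number of load conditions.

Section 2 states the problem and an elementary upper bound. Section 3 contains the main construction, a truss in which prescribed stiffness ratios cannot be evaded, even by removing bars. Section 4 deduces that the upper bound is exact. Section 5 treats the case in which any $K$ materials may be picked once the truss is known. The lemmas are proved in the Appendix.

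The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the Euclidean norm $\|\cdot\|$ are applied entrywise to matrices. Expectation is denoted by $\mathbb E$.

## 2 Problem formulation

A ground structure has $d$ degrees of freedom and finitely many potential bars. Bar $j$ has length $l_j$ and elongation $r_j^Tu$ under the displacement $u\in\mathbb R^d$. The vectors $r_j$ are assumed to span $\mathbb R^d$.

Let $M$ be a finite set of materials. Material $k$ has a price $q_k>0$ per volume, a modulus $E_k>0$, and stress limits $\sigma_k^{\min}<0<\sigma_k^{\max}$. Its price of stiffness and its interval of admissible strains are

$$a_k=q_k/E_k,\qquad I_k=[e_k^-,e_k^+]=[\sigma_k^{\min}/E_k,\ \sigma_k^{\max}/E_k].$$

A design gives bar $j$ a material $k_j$ and a rigidity $w_j\ge0$, which is its modulus times its area. The bar is *present* if $w_j>0$.

Let $p\ne0$ be the nominal load and $\eta\in[0,1)$ the tolerance. Each load component may independently fall short of its nominal value by a fraction of at most $\eta$. In particular, unloaded nodes remain unloaded. For a nonempty set $T\subseteq M$, the problem is

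$$
\begin{aligned}
&\text{minimize}\quad \sum_j l_ja_{k_j}w_j\quad\text{over } w_j\ge0,\ k_j\in T,\\
&\text{such that for each } t\in[1-\eta,1]^d \text{ there are } u,\varepsilon \text{ with}\\
&\qquad \sum_j w_j\varepsilon_jr_j=(t_1p_1,\dots,t_dp_d)^T,\\
&\qquad \varepsilon_j=r_j^Tu/l_j\ \text{ for all } j,\qquad \varepsilon_j\in I_{k_j}\ \text{ if } w_j>0 .
\end{aligned}
\tag{1}
$$

Its infimum $V(T)$ is positive and finite. The *price* of restricting $M$ to $T$ is the supremum of $V(T)/V(M)$ over all ground structures and nominal loads. For $\eta=0$, the price is one if $T$ contains minimizers of $q_k/\sigma_k^{\max}$ and of $-q_k/\sigma_k^{\min}$ (Stolpe and Svanberg 2004, Proposition 2).

For an interval $J$ and $s>0$, put

$$\varphi_T(J)=\min\{a_i: i\in T,\ J\subseteq I_i\},\qquad A_k^T(s)=s\,\varphi_T(I_k/s)/a_k,$$

where $\min\emptyset=\infty$. We have $I_k/s\subseteq I_i$ precisely when $s\ge s_{ki}=\max\{e_k^+/e_i^+,\,e_k^-/e_i^-\}$. Let

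$$s_0=\max_{k\in M}\min_{i\in T}s_{ki},\qquad \Sigma=\{s_{ki}: k\in M,\ i\in T,\ s_{ki}\ge s_0\}.$$

Denote by $v(M,T)$ the value of the linear program

$$
\begin{aligned}
&\underset{v,\mu}{\text{maximize}}\quad v\\
&\text{subject to}\quad \sum_{k\in M}\mu_kA_k^T(s)\ge v\quad\forall\,s\in\Sigma,\qquad \sum_{k\in M}\mu_k=1,\qquad\mu\ge0 .
\end{aligned}
\tag{2}
$$

For $s<s_0$, some $A_k^T(s)$ is infinite. For $s\ge s_0$, all are finite, and none increases when $s$ is rounded down to an element of $\Sigma$. Hence, if all $\mu_k>0$,

$$\inf_{s>0}\sum_k\mu_kA_k^T(s)=\min_{s\in\Sigma}\sum_k\mu_kA_k^T(s).\tag{3}$$

**Proposition 1.** *For every ground structure, $V(T)\le v(M,T)V(M)$. This also holds if the box in* (1) *is replaced by any bounded set of loads.*

*Proof.* Take a feasible design, and let $\mu_k$ be the fraction of its cost spent on material $k$. Multiplying all rigidities by $s$ divides all strains by $s$. A bar of material $k$ can then be made of a material attaining $\varphi_T(I_k/s)$. The total cost is multiplied by $\sum_k\mu_kA_k^T(s)$, which is at most $v(M,T)$ for some $s\in\Sigma$. ∎

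This substitution keeps the topology and all the bar forces. We shall show that, in the worst case, no redesign does better.

## 3 Trusses with locked stiffness ratios

From now on $0<\eta<1$. A *cell* consists of a positive diagonal matrix $W=\operatorname{diag}(\bar w_1,\dots,\bar w_m)$, with $m\ge2$, and a matrix $G\in\mathbb R^{m\times g}$ of rank $g$. The range $\Gamma$ of $G$ must satisfy

$$\Delta\text{ diagonal and }\Delta\Gamma\subseteq\Gamma\quad\Longrightarrow\quad\Delta\text{ is a multiple of the identity}.\tag{4}$$

The cell represents $m$ bars with rigidities $\bar w_i$, whose strains are $Gt$ for load factors $t\in[1-\eta,1]^g$. Let $J_i$ be the interval of values of $(Gt)_i$, and put

$$\Phi(T)=\inf_{s>0}\ s\sum_{i=1}^m\bar w_i\,\varphi_T(J_i/s).$$

This is the least cost of the cell if its rigidities must stay proportional to the $\bar w_i$. Applying (4) to diagonal matrices with one nonzero entry shows that $G$ has no zero row, and that no coordinate vanishes identically on $\Gamma^\perp$.

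To enforce this proportionality, we couple many copies of the cell so that every self-stress is widely spread. A wrong stiffness ratio in one copy then causes forces in many others. These forces may cancel under the nominal load, but the tolerance lets a fraction of their absolute values add up.

We first leave the geometry aside. A *reduced problem* is given by a subspace $S\subseteq\mathbb R^n$ of self-stresses and by vectors $f^1,\dots,f^L\in\mathbb R^n$, called actions. A design costs $\sum_ja_{k_j}w_j$. It is feasible if for each $t\in[1-\eta,1]^L$ there is an $\varepsilon\in S^\perp$ with

$$(w_j\varepsilon_j)_{j=1}^n\in\sum_{b=1}^Lt_bf^b+S,\qquad \varepsilon_j\in I_{k_j}\ \text{ if }w_j>0.\tag{5}$$

Let $V^0(T)$ be the infimum of the cost with materials in $T$. Let $V^+(T)$ be the infimum when, in addition, all bars must be present. Both are finite.

**Lemma 1.** *Suppose that no coordinate vanishes identically on $S$. Then there are loaded planar ground structures, depending on $h>0$, whose optimal values $V_h$ in* (1) *satisfy*

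$$V^0(T)\le\liminf_{h\to0}V_h(T)\le\limsup_{h\to0}V_h(T)\le V^+(T)$$

*for all nonempty $T\subseteq M$.*

Next, let $P$ be an odd prime and $N=P^2$. The copies of the cell are indexed by $c=(c_1,c_2)\in\mathbb F_P^2$. Let $\omega$ be a primitive $P$-th root of unity. Let $Y\subseteq\mathbb R^N$ be spanned by the real and imaginary parts of the functions

$$\chi_x(c)=\omega^{c_1x+c_2x^2},\qquad x\in\mathbb F_P .$$

The space $Y$ is translation invariant, and $\dim Y\le2P<N$. Thus no coordinate vanishes identically on $Y^\perp$.

**Lemma 2.** (a) *If $y\in Y^\perp$, then $\|y\|_\infty\le P^{-1/2}\|y\|_1$.*
(b) *If $y\in Y$ and $X\subseteq\mathbb F_P^2$, then $\sum_{c\in X}|y(c)|\le3(|X|/N)^{1/2}\|y\|_1$.*

Take $n=Nm$ bars, and write $z(c)\in\mathbb R^m$ for the part of $z\in\mathbb R^n$ belonging to copy $c$. Let $\Pi$ be the orthogonal projector onto $\Gamma^\perp$, and set $S=Y^\perp\otimes\Gamma^\perp$. Explicitly:

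- $z\in S$ if and only if every $z(c)$ lies in $\Gamma^\perp$ and every component of $c\mapsto z(c)$ lies in $Y^\perp$;
- $\varepsilon\in S^\perp$ if and only if every component of $c\mapsto\Pi\varepsilon(c)$ lies in $Y$.

Each copy has $g$ actions. They equal the columns of $WG$ on that copy and vanish elsewhere.

If every copy has rigidities $s\bar w_i$, then $\varepsilon(c)=Gt(c)/s$ lies in $S^\perp$ and satisfies the equilibrium condition in (5). Here $t(c)$ contains the load factors of copy $c$. Therefore

$$V^0(T)\le V^+(T)\le N\Phi(T).\tag{6}$$

**Lemma 3.** *For these reduced problems, $V^0(T)/N\to\Phi(T)$ as $P\to\infty$.*

**Proposition 2.** *Let a cell, a finite set $M$, a tolerance $\eta\in(0,1)$ and $\delta>0$ be given. There is a loaded planar ground structure with $|V(T)-\Phi(T)|\le\delta$ for all nonempty $T\subseteq M$.*

*Proof.* By (6) and Lemma 3, choose $P$ so that $V^0(T)/N$ and $V^+(T)/N$ are within $\delta/2$ of $\Phi(T)$ for all $T$. No coordinate vanishes identically on $S$, so Lemma 1 applies. Take $h$ small and divide the load by $N$. This divides all optimal costs by $N$. ∎

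## 4 On the price of omitting given materials

**Proposition 3.** *Let $M$ be finite, $\emptyset\ne T\subseteq M$ and $0<\eta<1$. The price of restricting $M$ to $T$ equals $v(M,T)$. The supremum is unchanged if only planar ground structures are admitted.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, take $\mu_k>0$ with sum one, and put $\rho=1-\eta$. We form a cell with $g=2$. For each $k\in M$, it has a bar with $\bar w_k=\mu_k/a_k$, whose row in $G$ is

$$\frac1{1-\rho^2}\,\bigl(e_k^+-\rho e_k^-,\ \ e_k^--\rho e_k^+\bigr).$$

The first entry is positive and the second negative. The strain of the bar is therefore largest at $t=(1,\rho)$, where it is $e_k^+$, and smallest at $t=(\rho,1)$, where it is $e_k^-$. Thus $J_k=I_k$.

Add three bars of rigidity $\zeta>0$, with rows $(\zeta,0)$, $(0,\zeta)$ and $(\zeta,\zeta)$. Suppose that $\Delta G=GH$, with $\Delta$ diagonal and $H\in\mathbb R^{2\times2}$. Every row of $G$ is then a left eigenvector of $H$. The three added rows force $H$, and hence $\Delta$, to be a multiple of the identity. This proves (4).

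For small $\zeta$, the choice $s=1$ gives $\Phi(M)\le1+3\zeta\max_ka_k$. Ignoring the added bars gives $\Phi(T)\ge\inf_s\sum_k\mu_kA_k^T(s)$. By Proposition 2, for each $\delta>0$ there is a planar instance with

$$V(M)\le1+\delta,\qquad V(T)\ge\inf_{s>0}\sum_k\mu_kA_k^T(s)-\delta\quad\text{for all nonempty }T\subseteq M.\tag{7}$$

Now use (3), let $\delta\to0$, and let $\mu$ approach an optimal solution of (2). ∎

For a single material $T=\{i\}$ we have $\Sigma=\{s_0\}$, so the price is $s_0a_i/\min_ka_k$. If $\sigma_k^{\max}=-\sigma_k^{\min}=\sigma_k$ for all $k$, this becomes

$$v(M,\{i\})=\frac{q_i}{\sigma_i}\cdot\max_{k\in M}\frac{\sigma_k}{E_k}\cdot\max_{k\in M}\frac{E_k}{q_k}.$$

For the two materials of the three-bar example, the value is $7/5$.

In general, several scalings matter. Let three materials differ only in their moduli $1,2,4$, and omit the middle one. Then $\Sigma=\{1,2,4\}$, and the coefficient rows in (2) are $(1,2,1)$, $(2,1,2)$ and $(1,2,4)$. The price is $3/2$.

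Finally, $v(M,T)\ge s_0$ always holds, since $A_k^T(s)\ge s$ when $k$ minimizes $a_k$ over $T$. Adding to any given $T$ a material of sufficiently small modulus makes $s_0$ as large as we please. This has two consequences for every fixed $\eta\in(0,1)$.

First, a third material can beat the two that are optimal for an exact load by any prescribed factor, even if it is both dearer and weaker than they are.

Second, drop compatibility from (1), allowing separate equilibrium forces for each load as in Mohr *et al.* (2011). The resulting lower bound does not involve the moduli. It is therefore unchanged when a more flexible copy of a material is added to $T$, and it is at most the optimal cost for the enlarged list. Hence it can underestimate $V(T)$ by any factor, even for a single material.

## 5 On the price of using $K$ materials

Suppose that all materials have the same price and the same stress limits, and that their moduli lie in $[1,\kappa]$, where $\kappa>1$. The designer may now pick any $K$ of them after seeing the ground structure and the load.

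Let $\mathcal N(\tau)$ be the number of independent uniform variables on $(0,1)$ that must be subtracted from $\tau\ge0$ to bring it below one. For $v\ge1$, put $\psi_v(\tau)=\mathbb E\,v^{-\mathcal N(\tau)}$. Conditioning on the first variable gives

$$\psi_v(\tau)=1\quad(0\le\tau<1),\qquad \psi_v(\tau)=\frac1v\int_{\tau-1}^{\tau}\psi_v\quad(\tau\ge1).\tag{8}$$

The function $\psi_v$ is positive, nonincreasing, and continuous on $[1,\infty)$. As $v$ increases from $1$ to $\infty$, the value $\psi_v(K)$ decreases strictly and continuously from $1$ to $0$. Let $v_K(\kappa)$ be the unique solution of $\psi_v(K)=1/\kappa$.

Differentiating (8) and solving on successive unit intervals puts this equation in the explicit form

$$\Bigl(1-\frac1v\Bigr)\sum_{j=0}^{K-1}\frac1{j!}\Bigl(\frac{j+1-K}{v}\Bigr)^{j}\exp\Bigl(\frac{K-1-j}{v}\Bigr)=1-\frac1\kappa ,$$

with $0^0=1$. For the connection between such delay equations and sums of uniform variables, see Ćurgus and Jewett (2007).

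If $\mathcal L\subset[1,\infty)$ is a finite set containing $1$, let $\lfloor E\rfloor_{\mathcal L}$ be its largest element not exceeding $E$.

**Lemma 4.** (a) *There is a random set $\mathcal L\ni1$ of at most $K$ points such that $\mathbb E[E/\lfloor E\rfloor_{\mathcal L}]\le v_K(\kappa)$ for all $E\in[1,\kappa]$.*
(b) *Let $\bar v>1$. If a random $K$-point subset $\mathcal L\ni1$ of $[1,\kappa]$ satisfies $\mathbb E[E/\lfloor E\rfloor_{\mathcal L}]\le\bar v$ for all $E\in[1,\kappa]$, then $\bar v\ge v_K(\kappa)$.*

**Proposition 4.** *Let $0<\eta<1$, $\kappa>1$ and $K\ge1$. Then*

$$\sup\ \min_{T\subseteq M,\ 1\le|T|\le K}\frac{V(T)}{V(M)}=v_K(\kappa).$$

*The supremum is over all loaded ground structures and all finite sets $M$ of materials that differ only in their moduli, which lie in $[1,\kappa]$. Planar ground structures suffice.*

*Proof.* Take a feasible design, and round its moduli down to the random set of Lemma 4(a), keeping all rigidities. The design stays feasible, and its expected cost grows by at most the factor $v_K(\kappa)$. Fix an outcome that is no worse than this. Raise each modulus in use to the smallest modulus of $M$ not below it. No bar then has a larger modulus than it had originally, and the cost has not increased further. This proves the upper bound.

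Conversely, let the moduli in $M$ be $1,\gamma,\gamma^2,\dots,\kappa$, with $\gamma>1$ close to one. Here $A_k^T(s)$ is $E_k$ divided by the largest of the numbers $E_i/s$, $i\in T$, not exceeding $E_k$. If every $A_k^T(s)$ is finite, one of these numbers is at most $1$. Discard those above $\kappa$, raise the others to the grid, and add grid points until there are $K$. None of the ratios increases.

By (7) and continuity in $\mu$, the supremum is therefore at least

$$v'=\max_\mu\min_{\mathcal L}\sum_k\mu_k\,E_k/\lfloor E_k\rfloor_{\mathcal L},$$

where $\mu$ ranges over probability vectors and $\mathcal L$ over the $K$-point subsets of the grid that contain $1$. By the minimax theorem, some random such set has $\mathbb E[E_k/\lfloor E_k\rfloor_{\mathcal L}]\le v'$ for all $k$. It satisfies the hypothesis of Lemma 4(b) with $\bar v=\gamma v'$. Hence $v'\ge v_K(\kappa)/\gamma$, and we let $\gamma\to1$. ∎

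In particular, $v_1(\kappa)=\kappa$, and $v_2(\kappa)$ solves $(1-1/v)e^{1/v}=1-1/\kappa$. For $\kappa=7/5$, the prices of one, two and three materials are approximately $1.400$, $1.134$ and $1.076$.

By the law of large numbers, $\mathcal N(K)/K\to2$. Thus $\psi_v(K)\to e^{-2\theta}$ when $v=e^{\theta/K}$ with $\theta>0$ fixed. It follows that, for fixed $\kappa$,

$$v_K(\kappa)=1+\frac{\ln\kappa+o(1)}{2K}\qquad(K\to\infty).$$

## Appendix

*Proof of Lemma 1.* The construction uses the funicular polygons of graphic statics. For a related synthesis of prescribed linear responses by bar networks, see Guevara Vasquez *et al.* (2011). Here we must also prevent auxiliary bars from being removed.

Let $D=\dim S$. Vectors without zero entries are dense in $S$, so $S$ has a basis $\beta^L,\dots,\beta^{L+D-1}$ of such vectors. Put $\beta^{L+D}=0$. With a constant $\Lambda$ to be chosen, define

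$$\alpha^b=f^b\ \ (b<L),\qquad\alpha^L=f^L+\Lambda\beta^L,\qquad\alpha^b=\beta^{b-1}-\beta^b\ \ (L<b\le L+D).$$

The vectors $\alpha^b$ with $b>L$ form a basis of $S$.

Place $L+D$ polygonal chains of bars from left to right in disjoint vertical strips. Chain $b$ has the nodes $(\xi_j^b,j)$, $j=0,\dots,n+1$, where

$$\xi^b_{j+1}-2\xi^b_j+\xi^b_{j-1}=-\alpha_j^b\qquad(1\le j\le n).$$

All lower ends are pinned, as are the upper ends of the last $D$ chains. The upper end of each of the first $L$ chains is joined to a support by a horizontal bar and carries a nominal upward unit load. For $1\le j\le n$, join the $j$-th nodes of consecutive chains by horizontal bars.

Shrink this *auxiliary* structure by the factor $h$. Finally, for $1\le j\le n$, join node $j$ of the last chain to a support on its right by a horizontal *main* bar of length one.

By vertical equilibrium, the tension in chain $b$ has a constant vertical component $\tau_b$. For $b\le L$, it equals the load factor $t_b$. For $b>L$, it is free, and we write $\tau_b=\tau_b'-\Lambda t_L$. By horizontal equilibrium, the horizontal bars at heights $1,\dots,n$ immediately to the right of chain $b$ carry the force vector $\sum_{i\le b}\tau_i\alpha^i$. For $b\ge L$, this equals

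$$\sum_{i\le L}t_if^i+\sum_{L<i\le b}\tau_i'\alpha^i+\Lambda t_L\beta^b.\tag{9}$$

Taking $b=L+D$ shows that the possible main-bar forces are exactly $\sum_it_if^i+S$. The self-stresses form a space of dimension $D$. There are $d=2n(L+D)+2L$ degrees of freedom and $d+D$ bars, so the vectors $r_j$ span $\mathbb R^d$.

For the upper bound, take a feasible reduced design with all bars present, and multiply its rigidities by $1+\delta$. Give the auxiliary bars a material from $T$ and a common area independent of $h$. The elastic forces minimize the complementary energy over $\tau'$. The main bars contribute a strictly convex quadratic, and the auxiliary bars contribute $h$ times a fixed quadratic.

As $h\to0$, the main-bar forces thus converge to those of the reduced design, uniformly in $t$. The auxiliary forces converge to limits that do not depend on the chosen area. If that area is large enough, the truss is feasible for small $h$. Its cost tends to $1+\delta$ times the reduced cost. This proves the last inequality, for any fixed $\Lambda$.

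For the lower bound, it is enough to consider designs of cost at most $1+\max_TV^+(T)$. Their main-bar forces, and hence $\tau'$, are bounded independently of $h$ and $\Lambda$. By (9), we may fix $\Lambda$ so large that all bars in and between the last $D$ chains carry nonzero force under the nominal load. These bars are present, so their elongations are $O(h)$ under every admissible load.

They are the only auxiliary bars that take part in self-stresses. Virtual work therefore gives $(\alpha^b)^T\varepsilon=O(h)$ for $b>L$, where $\varepsilon$ contains the strains of all main bars, present or not. Thus $\varepsilon$ is within $O(h)$ of $S^\perp$.

Take designs whose costs approach $\liminf V_h(T)$. Pass to a subsequence on which the main-bar materials are constant and their rigidities converge to some $w$. Fix $t$. On the support of $w$, a further subsequence of the strains converges to admissible values. The limit is the restriction of a vector $\varepsilon\in S^\perp$, because such restrictions form a closed subspace. Outside the support of $w$, the forces tend to zero. Hence (5) holds, and the limit is a feasible reduced design of cost at most $\liminf V_h(T)$. ∎

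*Proof of Lemma 2.* (a) For $c\ne0$, the sum $\sum_x\chi_x(c)$ is zero or a quadratic Gauss sum of modulus $\sqrt P$. If $y\in Y^\perp$, then

$$0=\sum_x\sum_{c'}y(c')\chi_x(c'-c)=Py(c)+\sum_{c'\ne c}y(c')\sum_x\chi_x(c'-c),$$

which gives the claim.

(b) We use a classical fourth-moment argument (cf. Rudin 1960). Let $\langle\cdot\rangle$ denote the average over $c$. Write $y=\operatorname{Re}F$, where $F=\sum_x\gamma_x\chi_x$ and $\gamma_0$ is real. Since $\chi_x\chi_{x'}$ is constant only for $x=x'=0$, we have $\langle F^2\rangle=\gamma_0^2$. Therefore $\langle|F|^2\rangle\le2\langle y^2\rangle$.

The values $x+x'$ and $x^2+x'^2$ determine the unordered pair $\{x,x'\}$, so $\langle|F|^4\rangle\le2\langle|F|^2\rangle^2$. Thus $\langle y^4\rangle\le8\langle y^2\rangle^2$. Hölder's inequality $\langle y^2\rangle^3\le\langle|y|\rangle^2\langle y^4\rangle$ now gives $\langle y^2\rangle\le8\langle|y|\rangle^2$. The Cauchy–Schwarz inequality completes the proof. ∎

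*Proof of Lemma 3.* For each $P$, take a feasible design of cost at most $V^0(T)+1$. Below, $C$ denotes positive constants independent of $P$, the prime $P$ is large, and $B=P^{1/10}$. By (6), $\sum_jw_j\le CN$.

If $\varepsilon,\varepsilon'\in S^\perp$ equilibrate the same load, then $\sum_jw_j(\varepsilon_j-\varepsilon_j')^2=0$. The forces are therefore unique and depend linearly on $t$. Taking differences of admissible loads gives a response to each individual action.

Collect the responses to the $g$ actions of copy $c$ in a strain matrix $\mathcal E^c$, whose columns lie in $S^\perp$. The corresponding forces are $WG+Z^c(c)$ in copy $c$ and $Z^c(c')$ in each copy $c'\ne c$, where the columns of $Z^c$ lie in $S$.

*Step 1: most copies keep all their bars.* As $t$ varies, the force in bar $j$ ranges over an interval. Its length is $\eta$ times the sum of the absolute force responses of that bar, and it is at most $Cw_j$. Summing over the bars gives

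$$\sum_c\|Z^c\|_1\le CN .$$

Call $c$ *good* if $\|Z^c\|_1\le B$ and $w_i(c)\le B$ for all $i$. The set $X$ of the other copies has $|X|\le CN/B$. For good $c$, Lemma 2(a) gives

$$\|Z^c\|_\infty\le BP^{-1/2},\qquad\|Z^c\|^2\le B^2P^{-1/2}.\tag{10}$$

Since $WG$ has no zero row, every bar of a good copy has a force response of size at least $1/C$. The interval bound above then gives $w_i(c)\ge1/C$. In particular, the matrices $\Delta_c=\operatorname{diag}(\bar w_i/w_i(c))$ are defined and uniformly bounded for good $c$.

*Step 2: most copies have nearly the prescribed ratios.* We use the principle that a small perturbation of a diagonal matrix with many large entries has high rank (cf. Alon 2009). For good $c$ and $c'$,

$$\mathcal E^c(c')=\mathbf 1_{c=c'}\,\Delta_cG+\operatorname{diag}(w(c'))^{-1}Z^c(c').$$

Fix an entry position $(i,b)$, and form the square matrix with entries $(\Pi\mathcal E^c(c'))_{ib}$, indexed by good $c'$ and $c$. Its columns are restrictions of vectors in $Y$, so its rank is at most $2P$. By (10), its squared distance from the diagonal matrix with entries $(\Pi\Delta_cG)_{ib}$ is at most $CNB^2P^{-1/2}$.

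By the theorem of Eckart and Young (1936), this squared distance is at least the sum of the squares of those diagonal entries, with the $2P$ largest squares omitted. The omitted terms total at most $CP$. Summing over $(i,b)$ gives

$$\sum_{c\notin X}\|\Pi\Delta_cG\|^2\le CNB^2P^{-1/2}.\tag{11}$$

By (4), the kernel of the map $\Delta\mapsto\Pi\Delta G$ on diagonal matrices consists of the multiples of the identity. If $\lambda_c>0$ is the mean diagonal entry of $\Delta_c$, it follows that

$$\sum_{c\notin X}\|\Delta_c-\lambda_c\,\mathrm{Id}\|^2=o(N).\tag{12}$$

*Step 3: the exceptional copies have little influence.* Fix $t\in[1-\eta,1]^g$, and apply these load factors in every copy. Let $\varepsilon\in S^\perp$ be the strains, and write the forces as $WGt+z(c)$ with $z\in S$.

The strains of present bars are bounded, but those of absent bars need a separate estimate. The components of $\Pi\varepsilon$ belong to $Y$ and are bounded outside $X$. Lemma 2(b) gives

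$$\sum_{c\in X}\|\Pi\varepsilon(c)\|_1\le CB^{-1/2}\Bigl(N+\sum_{c\in X}\|\Pi\varepsilon(c)\|_1\Bigr).$$

For large $P$, the left side is therefore at most $CNB^{-1/2}$.

In any copy, the matrix $WG+Z^c(c)$ vanishes on the rows of absent bars, while $G^T(WG+Z^c(c))=G^TWG$ is invertible. Hence the rows of $G$ belonging to present bars have rank $g$. The norm of a vector in $\Gamma$ is thus at most a constant times its norm on the present bars. The constant is uniform, since there are finitely many possible sets of present bars. Applying this to $\varepsilon(c)-\Pi\varepsilon(c)$ gives $\|\varepsilon(c)\|\le C(1+\|\Pi\varepsilon(c)\|)$. Consequently,

$$\sum_{c\in X}\|\varepsilon(c)\|\le CNB^{-1/2}.\tag{13}$$

We now use $\sum_cz(c)^T\varepsilon(c)=0$. For $c\in X$,

$$z(c)^T\varepsilon(c)=\sum_iw_i(c)\varepsilon_i(c)^2-(WGt)^T\varepsilon(c)\ge-C\|\varepsilon(c)\|.$$

For good $c$, we have $\varepsilon_i(c)=(\Delta_cGt)_i+z_i(c)/w_i(c)$ and $\|z(c)\|\le CB$. Since $z(c)\in\Gamma^\perp$,

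$$z(c)^T\varepsilon(c)\ge\sum_i\frac{z_i(c)^2}{w_i(c)}-CB\,\|\Pi\Delta_cG\|.$$

Summing, and using (11), (13) and the Cauchy–Schwarz inequality, we obtain

$$\sum_{c\notin X}\sum_i\frac{z_i(c)^2}{w_i(c)}\le CN\bigl(B^{-1/2}+B^2P^{-1/4}\bigr)=o(N).$$

Together with $w_i(c)\ge1/C$ and (12), this gives

$$\sum_{c\notin X}\|\varepsilon(c)-\lambda_cGt\|^2=o(N).\tag{14}$$

*Step 4: the cost.* Apply (14) to the $2^g$ vertices $t$ of $[1-\eta,1]^g$. There are $N-o(N)$ good copies on which the summands of (12) and of all these sums tend to zero uniformly. Choose the cheapest such copy $c$ for each $P$. Its cost is

$$\sum_ia_{k_i}\bar w_i/(\Delta_c)_{ii}.$$

Pass to a subsequence on which this cost tends to its lower limit, the materials $k_i$ are constant, and $\lambda_c\to\lambda\ge0$. If $\lambda=0$, the cost tends to infinity. Otherwise, $\lambda(Gt)_i\in I_{k_i}$ at every vertex $t$, so $\lambda J_i\subseteq I_{k_i}$. The limiting cost is then at least $\Phi(T)$, as is seen by taking $s=1/\lambda$.

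Hence $\liminf V^0(T)/N\ge\Phi(T)$, and (6) completes the proof. ∎

*Proof of Lemma 4.* (a) Levels with a common random offset are familiar from online bidding (see Chrobak *et al.* 2008). Here their spacing is dictated by (8).

Put $v=v_K(\kappa)$, let $U$ be uniform on $(0,1)$, and take

$$\mathcal L=\{1/\psi_v(U+i): i=0,\dots,K-1\}.$$

This set contains $1$, so the claim is clear for $E\le v$. Otherwise, $E=1/\psi_v(\tau)$ for some $\tau\in[1,K]$. One of the points $U+i$ lies in $(\tau-1,\tau]$. It is uniformly distributed there, and its level is at most $E$. By (8),

$$\mathbb E\bigl[1/\lfloor E\rfloor_{\mathcal L}\bigr]\le\int_{\tau-1}^\tau\psi_v=v/E .$$

(b) Let $\nu(E)$ be the expected number of points of $\mathcal L$ in $[1,E]$. This function is nondecreasing and right-continuous, with $\nu(1)=1$ and $\nu(\kappa)=K$. For $0\le\tau\le K$, put $y(\tau)=\min\{E\ge1:\nu(E)\ge\tau\}$.

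Suppose that $1\le\tau\le K$, $E\in[1,\kappa]$ and $\nu(E)\le\tau$. For every $E'\ge1$, the event $\lfloor E\rfloor_{\mathcal L}>E'$ requires a point of $\mathcal L$ in $(E',E]$. Its probability is therefore at most

$$\min\{1,\max\{0,\tau-\nu(E')\}\}=\Pr\bigl(y(\tau-U)>E'\bigr).$$

This stochastic comparison yields

$$\frac{\bar v}{E}\ge\mathbb E\bigl[1/\lfloor E\rfloor_{\mathcal L}\bigr]\ge\int_{\tau-1}^{\tau}\frac1y.\tag{15}$$

For $1<\tau\le K$, we have $y(\tau)>1$. Letting $E$ increase to $y(\tau)$ gives

$$\frac1{y(\tau)}\ge\frac1{\bar v}\int_{\tau-1}^\tau\frac1y.$$

Let $\theta$ be the supremum of $\max\{0,\psi_{\bar v}-1/y\}$ on $[0,K]$. On $[0,1]$ we have $y=1$ and $\psi_{\bar v}\le1$. On $(1,K]$, comparison with (8) gives $\psi_{\bar v}-1/y\le\theta/\bar v$. Thus $\theta\le\theta/\bar v$, and so $\theta=0$.

Finally, (15) with $E=\kappa$ and $\tau=K$ gives $1/\kappa\ge\psi_{\bar v}(K)$. This means that $\bar v\ge v_K(\kappa)$. ∎
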